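# THE COOLING SCHEDULES FOR WHICH THE SAEM ALGORITHM CONVERGES IN THE MIXTURE PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract:** The SAEM algorithm of Celeux and Diebolt averages an EM update and a stochastic EM update, the latter with a weight $\gamma_n\to0$. Their convergence theorem assumes finitely many fixed points, all nondegenerate, which a mixture likelihood never has. We prove convergence without their five assumptions on the EM operator. For a large class of exponential families, almost every sample and every positive schedule, the fitted mixing distribution converges almost surely (a.s.) to a local maximizer of the likelihood, provided that no component degenerates. For regularly decreasing schedules the error has exact order $\gamma_n$. The whole parameter vector converges if $\gamma_n\log n\to0$, and among nonincreasing schedules this condition is necessary when two components merge. For arbitrary samples, no strict saddle point is a limit point, however fast the cooling.

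**Keywords:** maximum likelihood, mixture, stochastic algorithm, cooling schedule, saddle point.

## 1. Introduction

The EM algorithm [9] is the usual way of fitting a finite mixture by maximum likelihood. It increases the likelihood at each iteration, but it may stop at a saddle point [21], [24]. To remedy this, Celeux and Diebolt introduced the SEM algorithm [6], which simulates the missing labels. They then introduced the SAEM algorithm [7], which gives the SEM update a weight $\gamma_n$ decreasing to zero.

Theorem 1 of [7] states that SAEM converges a.s. to a local maximizer when $\gamma_n\sim cn^{-\mu}$ with $0<\mu<1$, or $\gamma_n\sim c(\log n)^{-\nu}$ with $\nu>0$. Its proof gives the rate $O(\gamma_n^{1/2})$. It rests on five assumptions, which concern a fixed compact set of parameters:

- the fixed points of EM in this set are finite in number (H1) and nondegenerate (H2), and one of them is stable (H3);
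- EM maps the set into its interior (H4);
- the perturbation can point into every half-space (H5).

The first two assumptions cannot be met. If all components equal the one-component estimate, then every vector of weights gives a fixed point, and the compact set of [7] contains a continuum of such points. Lines of stationary points also arise by duplicating a component of any smaller fit, and they may consist of local maximizers [11]. A convergence theorem for mixtures must therefore allow components to merge and weights to vanish.

To our knowledge, later work does not provide one for this algorithm. Biscarat [4] treats SAEM within a general class of perturbed iterations, and Fort and Moulines [10] prove that Monte Carlo EM approaches the stationary set. Delyon, Lavielle and Moulines [8] study a different algorithm, also named SAEM, and assume isolated stationary points in order to obtain a local maximizer. For Robbins–Monro recursions, avoidance of unstable points goes back to Pemantle [18] and Brandière and Duflo [5]; see [17], [20] for non-isolated saddles. There the drift and the noise are multiplied by the same step. In SAEM the drift is not damped, and the noise is biased and takes finitely many values. For deterministic population EM in univariate Gaussian location mixtures, Balanov and Bendory [2] prove convergence of the mixing distribution.

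Our main result, Theorem 1, describes the limit behaviour of SAEM for almost every sample and every schedule. Its last two parts concern an effect due to the rule that rejects labelings with a small class. When components merge, this rule makes their weights follow a stochastic approximation with a Lyapunov function. The weights converge if $\gamma_n\log n\to0$, and for nonincreasing schedules only then. Theorem 2 gives what remains true for every sample.

Sections 2 and 3 describe EM and SAEM. The theorems are stated and proved in Section 4, and Section 5 applies them to Gaussian mixtures. The Appendix shows that almost every sample is regular in the sense required by Theorem 1.

We end this section with the model. The components belong to a minimal exponential family on a set $X\subset\mathbf R^d$:
$$h(x,a)=\exp\{\theta(a)^Tb(x)-\psi(\theta(a))\},\qquad b(x)\in\mathbf R^s. \tag{1.1}$$
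As the update formulas of [7] and [21] require, $a=\nabla\psi(\theta)$ is the mean of $b$. The covariance matrix of $b$ is denoted by $\Sigma(a)$. The natural parameter $\theta$ ranges over the interior of the natural parameter space. We suppose that $a$ then ranges over the interior $\mathcal A$ of the convex hull of $b(X)$, as it does for the usual families. The map $a\mapsto\theta(a)$ is an analytic diffeomorphism.

Fix $K\ge2$. The parameter $\phi=(p,a)$ belongs to
$$\Phi=\Big\{p\in\mathbf R^K:\ p_j\ge0,\ \sum_j p_j=1\Big\}\times\mathcal A^K,$$
and $\mathbf E$ denotes the direction space of this convex set. The mixing distribution of $\phi$ is $G_\phi=\sum_jp_j\delta_{a_j}$, and the mixture density is $f_\phi=\sum_jp_jh(\cdot,a_j)$. Given a sample $x_1,\dots,x_N$, put $L(\phi)=N^{-1}\sum_i\log f_\phi(x_i)$ and $b_i=b(x_i)$. We always assume that the convex hull $B$ of the $b_i$ has nonempty interior.

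## 2. The EM algorithm

For $a\in\mathcal A$, define
$$D_\phi(a)=\frac1N\sum_i\frac{h(x_i,a)}{f_\phi(x_i)},\qquad S_\phi(a)=\frac1{ND_\phi(a)}\sum_i\frac{h(x_i,a)}{f_\phi(x_i)}\,b_i. \tag{2.1}$$
Up to normalization, $D_\phi$ is Lindsay's gradient function [15]. These functions depend on $\phi$ only through $G=G_\phi$, and we also write $f_G$, $D_G$ and $S_G$. We have $S_\phi(a)\in\operatorname{int}B\subset\mathcal A$ and
$$\nabla_\theta\log D_\phi(a)=S_\phi(a)-a. \tag{2.2}$$
The EM operator is
$$T(\phi)=\big(p_jD_\phi(a_j),\ S_\phi(a_j)\big)_{j\le K}. \tag{2.3}$$
It maps $\Phi$ into itself and is analytic near $\Phi$, including at points with zero weights.

Let $G=\sum_{l\le r}\pi_l\delta_{\alpha_l}$ have $r\le K$ distinct atoms with positive masses. Write $L_r$ and $T_r$ for the log-likelihood and the EM operator of the $r$-component model. We call $G$ *stationary* if it is a critical point of $L_r$. This means that $D_G(\alpha_l)=1$ and $\nabla D_G(\alpha_l)=0$ for all $l$. Thus $G_\phi$ is stationary if and only if $g(\phi)=0$, where
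$$g(\phi)^2=\sum_jp_j\big\{(D_\phi(a_j)-1)^2+|S_\phi(a_j)-a_j|^2\big\}. \tag{2.4}$$

## 3. The SAEM algorithm

Fix a minimal class size $m\ge1$ with $Km<N$. For a labeling $z\in\{1,\dots,K\}^N$, let $N_j(z)$ be the size of class $j$. The labeling is *admissible* if all $N_j(z)\ge m$, and $Z$ is the set of admissible labelings. For $z\in Z$, put
$$M(z)=\Big(N_j(z)/N,\ \ N_j(z)^{-1}\sum_{i:z_i=j}b_i\Big)_{j\le K}.$$
As in [7], a preassigned distribution $\omega$ on $Z$ is used to replace labelings that are not admissible. We take $\omega(z)>0$ for all $z\in Z$. The starting point $\phi^0\in\Phi$ is arbitrary with positive weights, and one iteration has three steps.

**E step:** Compute $t_{ij}=p_j^nh(x_i,a_j^n)/f_{\phi^n}(x_i)$.

**S step:** Draw the labels independently, giving $x_i$ the label $j$ with probability $t_{ij}$. If the result is not admissible, replace it by a draw from $\omega$. Call the outcome $z^n$.

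**M step:** Set
$$\phi^{n+1}=(1-\gamma_n)T(\phi^n)+\gamma_nM(z^n). \tag{3.1}$$

A *schedule* is any deterministic sequence $\gamma_n\in[0,1)$ that tends to zero and has infinitely many nonzero terms. An initial step with $\gamma_0=1$, as in [7], only changes the starting point. All iterates lie in $\Phi$ and have positive weights.

Let $Q(\phi)$ be the probability that the first draw is admissible. Then $z^n=z$ with conditional probability $\mathbf P_{\phi^n}(z)$, where
$$\mathbf P_\phi(z)=\prod_it_{iz_i}+(1-Q(\phi))\,\omega(z). \tag{3.2}$$
We have $Q<1$ on $\Phi$, because all observations may receive the same label. Hence $\mathbf P_\phi(z)$ is continuous and positive on $\Phi$ for each $z\in Z$.

Let $\Omega_0$ be the event that all the $a_j^n$ stay in some compact subset of $\mathcal A$. **This event is certain when $B\subset\mathcal A$**, since $a_j^n\in B$ for $n\ge1$. That is the setting of [7], where $h(x_i,\cdot)$ is taken to be positive and continuous on $B$. For normal components with unknown covariance matrices, $\Omega_0$ is the event that these matrices stay away from the singular ones.

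## 4. The a.s. convergence of SAEM in the mixture case

We first collect the properties of EM that will be needed. We use the Łojasiewicz inequality [16]: if $u$ is real analytic near $y_0$, then $|u-u(y_0)|^\vartheta\le C|\nabla u|$ near $y_0$, for some $C$ and some $\vartheta\in[1/2,1)$. In particular, $u$ has finitely many critical values on a compact set. We write $\mathrm{KL}(a',a)$ for the Kullback–Leibler divergence of $h(\cdot,a')$ from $h(\cdot,a)$.

**PROPOSITION 1.**

*(i) On each compact subset of $\Phi$, $L\circ T-L\ge cg^2$ for some $c>0$. Moreover, $\log D_G(S_G(a))\ge\log D_G(a)+\mathrm{KL}(S_G(a),a)$.*

*(ii) Each $\phi^*\in\Phi$ has a neighbourhood in $\Phi$ on which $|L-L(\phi^*)|^\vartheta\le Cg$, for some $C$ and some $\vartheta\in[1/2,1)$.*

*(iii) At a stationary $G$, the derivative $\mathrm dT_r$ has spectral radius $\le1$ (resp. $<1$) if and only if $\nabla^2L_r$ is negative semidefinite (resp. negative definite). The same relation holds between $\mathrm dS_G$ and $\nabla^2D_G$ at a critical point of $D_G$.*

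*Proof of Proposition 1.* Write $D_j=D_\phi(a_j)$ and $S_j=S_\phi(a_j)$. Jensen's inequality and $\sum p_jD_j=1$ give
$$L(T\phi)-L(\phi)\ge\sum_jp_j\big\{D_j\log D_j-D_j+1+D_j\,\mathrm{KL}(S_j,a_j)\big\}.$$
On a compact set, the right-hand side is at least $cg^2$. The second inequality in (i) is Jensen's inequality for the weights that define $S_G(a)$.

For (ii), put $p_j=q_j^2$ and consider the analytic function $L+1-|q|^2$ of $(q,\theta_1,\dots,\theta_K)$, with $q\ne0$. On $|q|=1$ it equals $L$, and its partial gradients are $2q_j(D_j-1)$ and $p_jD_j(S_j-a_j)$. These are locally $O(g)$, so the Łojasiewicz inequality gives (ii).

By [9], $\mathrm dT_r=I+\mathcal I^{-1}\nabla^2L_r$. Here the complete-data information $\mathcal I$ is positive definite, and the missing information $\mathcal I+\nabla^2L_r$ is positive semidefinite. By (2.2), $\mathrm dS_G=I+(\nabla_\theta^2\log D_G)\Sigma^{-1}$, and $\Sigma+\nabla^2_\theta\log D_G$ is a weighted covariance matrix of the $b_i$. In both cases the eigenvalues are real and nonnegative. Their positions relative to 1 are given by the signature of the Hessian. This proves (iii). ∎

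We call the sample *regular* if each stationary $G$, with $r\le K$ atoms, has the following properties.

**(R1)** The Hessian of $L_r$ at $G$ is nonsingular.

**(R2)** If $r<K$, then at each atom $\nabla^2D_G$ is negative definite or has a positive eigenvalue.

**(R3)** If $r<K$, then at every other critical point of $D_G$ the Hessian is nonsingular and $D_G\ne1$.

These properties allow continua of fixed points of $T$. Unlike (H1) and (H2), they hold for almost every sample, under the following condition on the family.

**(A)** The set $X$ is open and connected, and $b$ is analytic on $X$. Moreover, if $\sum_lP_l(b(x))h(x,\alpha_l)\equiv0$ with distinct $\alpha_l$ and polynomials $P_l$, then each $P_l(b(x))\equiv0$.

The second part of (A) holds when $b$ is a polynomial map, as one sees by comparing growth along a generic line. For the same reason it holds when $b(X)$ has an interior point. Thus (A) covers normal components with known or unknown covariance, natural exponential families on an open convex set, and all families with $s=1$ and $b$ analytic on a connected open set.

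**PROPOSITION 2.** *If (A) holds and $N\ge2K(s+1)-2$, then for Lebesgue-almost every sample $B$ has nonempty interior and the sample is regular.*

The proof is in the Appendix. We can now state the results.

**THEOREM 1.** *Let the sample be regular and let $\{\gamma_n\}$ be any schedule. The following statements hold a.s. on $\Omega_0$, whatever the starting point.*

*(i) The vector $a^n$ converges to some $a^*$, and $G_{\phi^n}$ converges weakly to a stationary $G$. Every point of*
$$\mathcal M=\{(p,a^*)\in\Phi:\ G_{(p,a^*)}=G\}$$
*is a local maximizer of $L$ on $\Phi$. For some $C<\infty$ and $\rho<1$,*
$$\operatorname{dist}(\phi^n,\mathcal M)\le C\Big(\rho^n+\sum_{k<n}\rho^{n-k}\gamma_k\Big). \tag{4.1}$$
*If $\gamma_{n+1}/\gamma_n\to1$, then $0<\limsup\operatorname{dist}(\phi^n,\mathcal M)/\gamma_n<\infty$.*

*Say that components merge if $a_j^*=a_k^*$ is an atom of $G$ for some $j\ne k$.*

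*(ii) If no components merge, or if $\gamma_n\log n\to0$, then $\phi^n$ converges to a local maximizer of $L$.*

*(iii) If components merge, $\{\gamma_n\}$ is nonincreasing, and $\gamma_n\log n$ does not tend to zero, then $\phi^n$ does not converge.*

Call a limit point $\phi^*$ of $\{\phi^n\}$ *anchored* if, for each $j$, either $p_j^*>0$ or the sequence $\{a_j^n\}$ converges.

**THEOREM 2.** *For any sample, regular or not, and any schedule, the following statements hold a.s. on $\Omega_0$.*

*(i) The sequence $L(\phi^n)$ converges, and every limit point of $\{\phi^n\}$ has a stationary mixing distribution. If $\sum\gamma_n^\kappa<\infty$ for all $\kappa>0$, then $G_{\phi^n}$ converges.*

*(ii) Every anchored limit point is a fixed point of $T$ at which $\mathrm dT$ has spectral radius at most 1. In particular, at every limit point with positive weights, $\nabla L=0$ and $\nabla^2L$ is negative semidefinite.*

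**Remarks**

(i) One may read the theorem of [7] locally, for sequences that stay in a compact set where the weights are positive and the stationary points are nondegenerate. Theorem 2 contains this version and extends it to all schedules. Indeed, the limit points are then among finitely many maximizers, and the increments tend to zero by (4.3) below. Positivity of $\omega$ is not needed in that case, since the first term of (3.2) is positive.

(ii) Theorem 2 excludes strict saddles as limit points, and not only as limits. It applies to schedules as fast as $e^{-n^2}$, and to schedules supported on an arbitrarily sparse infinite set of indices.

(iii) Suppose that $\gamma_n\log n\to0$, that $\sum\gamma_n=\infty$, and that $\omega$ is invariant under permutations of the labels. The proof of Theorem 1 then shows that merged components share the mass of their atom equally in the limit.

(iv) Proposition 2 does not apply to discrete data. Theorem 2 does, and so does Theorem 1 for any regular sample. For samples that are not regular, we do not exclude saddle points with a negative semidefinite Hessian.

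*Proof of Theorems 1 and 2.* The proof has four steps. Step 1 bounds the length of the path. Step 2 excludes unstable limit points and completes Theorem 2. Step 3 proves Theorem 1(i), and Step 4 studies the weights of merged components. We work on $\Omega_0$. The constants $c,C>0$ may depend on the path, but not on $n$.

We use two elementary facts. The first is classical, and Wu [24] uses it for EM: a sequence in a compact metric space whose increments tend to zero has a connected set of limit points. Such a sequence therefore converges if that set is countable. The second is the following lemma.

**Lemma 1.** *Let $W$ and $v\ge0$ be continuous on a compact metric space, and let $W$ take finitely many values on $\{v=0\}$. If $W(y_{n+1})\ge W(y_n)+v(y_n)-\varepsilon_n$ with $\varepsilon_n\to0$, then $W(y_n)$ converges and $v(y_n)\to0$.*

*Proof of Lemma 1.* If $W(y_n)$ does not converge, choose $\liminf W(y_n)<t<t'<\limsup W(y_n)$ so that $[t,t']$ misses $W(\{v=0\})$. Then $v\ge\delta>0$ on $W^{-1}[t,t']$. Once $\varepsilon_n\le\min(\delta,t'-t)$, the inequality $W(y_n)\ge t$ implies $W(y_{n+1})\ge t$, which is a contradiction. So $W(y_n)$ converges, and the hypothesis gives $v(y_n)\to0$. ∎

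**Step 1. The length of the path.** Put $g_n=g(\phi^n)$. Since $|\phi^{n+1}-T\phi^n|\le C\gamma_n$, Proposition 1(i) gives
$$L(\phi^{n+1})\ge L(\phi^n)+cg_n^2-C\gamma_n. \tag{4.2}$$
By Proposition 1(ii), $L$ is locally constant on $\{g=0\}$. Lemma 1 shows that $L(\phi^n)$ has a limit $L_\infty$ and that $g_n\to0$. Also,
$$d_n:=|p^{n+1}-p^n|+\sum_j\sqrt{p_j^n}\,|a_j^{n+1}-a_j^n|\le C(g_n+\gamma_n)\to0. \tag{4.3}$$

We now adapt the usual Łojasiewicz length argument [1], [23]. Put $e_n=L(\phi^n)-L_\infty$. Covering the limit set by finitely many neighbourhoods, we find $\vartheta\in[1/2,1)$ such that $|e_n|^\vartheta\le Cg_n$ for large $n$. Let $\kappa=1-\vartheta$ and $\chi(t)=\operatorname{sign}(t)|t|^\kappa$.

On the interval $[e_n,e_n+cg_n^2]$ we have $|t|^\vartheta\le Cg_n$, because $2\vartheta\ge1$. Integrating $\chi'(t)=\kappa|t|^{-\vartheta}$ gives $\chi(e_n+cg_n^2)-\chi(e_n)\ge c'g_n$. Since $\chi$ is increasing and $\kappa$-Hölder, (4.2) yields
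$$c'g_n\le\chi(e_{n+1})-\chi(e_n)+C\gamma_n^\kappa.$$
Summing, we obtain
$$\sum_{k=n}^{n'}d_k\le o(1)+C\sum_{k=n}^{n'}\gamma_k^\kappa\qquad\text{as }n\to\infty,\text{ uniformly in }n'\ge n. \tag{4.4}$$
If $\sum\gamma_k^\kappa<\infty$, then $p^n$ converges, and so does each $a_j^n$ with $\lim p_j^n>0$. This proves Theorem 2(i).

**Step 2. Unstable points are not limit points.** As in [7] and [18], we show that escape has a conditional probability bounded away from zero. We do so by comparing two trajectories, a device also used in [14]. The following lemma replaces (H5).

**Lemma 2.** *The differences $M(z')-M(z)$, with $z,z'\in Z$, span $\mathbf E$.*

*Proof of Lemma 2.* Let $\sum_jc_jp_j+\sum_j\beta_j^Ta_j$ be constant on $M(Z)$, and fix $j\ne k$. Exchanging an observation $i$ of class $j$ with an observation $i'$ of class $k$ gives
$$(\beta_j/N_j-\beta_k/N_k)^T(b_{i'}-b_i)=0.$$
This holds for all $i\ne i'$ and all admissible class sizes, so $\beta_j/N_j=\beta_k/N_k$. With $m'=N-(K-1)m>m$, both $(m,m')$ and $(m',m)$ are possible values of $(N_j,N_k)$. Hence all the $\beta_j$ vanish. Comparing the same two size vectors then gives $c_j=c_k$. So the linear form vanishes on $\mathbf E$. ∎

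The path is a function of the label sequence $\mathbf z=(z^0,z^1,\dots)$. For $U$ in a countable base of $\Phi$, a rational $\varepsilon>0$ and an integer $n_0$, define the event
$$E(U,\varepsilon,n_0)=\{\mathbf z:\ |T\phi^n-\phi^n|\le\varepsilon\text{ whenever }n\ge n_0\text{ and }\phi^n\in U\}.$$
By Lévy's zero-one law, almost every $\mathbf z$ has the following property: for each such event $E$ containing $\mathbf z$,
$$\mathbf P(E\mid z^0,\dots,z^{k-1})\to1\qquad(k\to\infty). \tag{4.5}$$
Fix such a $\mathbf z$ in $\Omega_0$, and let $\phi^*$ be an anchored limit point of its path.

Choose $U\ni\phi^*$ on which the weights that are positive at $\phi^*$ are bounded below. Along the indices with $\phi^n\in U$, (4.3) and the anchoring give $\phi^{n+1}-\phi^n\to0$, hence $T\phi^n-\phi^n\to0$. So $T\phi^*=\phi^*$, and for each $\varepsilon$ the sequence $\mathbf z$ belongs to some $E(U,\varepsilon,n_0)$.

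Suppose that $\Gamma=\mathrm dT(\phi^*)$ has spectral radius greater than 1. We shall contradict (4.5).

*Point 1. Choice of the constants.* Write $v=v^u+v^c$ for the decomposition of $v\in\mathbf E$ along the spectral subspaces of $\Gamma$ for eigenvalues of modulus $>1$ and $\le1$. There exist $\lambda>1$, $\iota>0$ and a norm $\|v\|=\max(\|v^u\|,\|v^c\|)$ such that
$$\|\Gamma v^u\|\ge(\lambda+2\iota)\|v^u\|,\qquad\|\Gamma v^c\|\le(\lambda-2\iota)\|v^c\|.$$
Let $\mathcal C=\{v:\|v^c\|\le\|v^u\|\}$. Then
$$v\in\mathcal C,\quad\|v'-\Gamma v\|\le2\iota\|v\|\quad\Longrightarrow\quad v'\in\mathcal C,\quad\|v'\|\ge\lambda\|v\|. \tag{4.6}$$

Call a difference $M(z')-M(z)$ *useful* if its $u$-part is nonzero. By Lemma 2, for each $z$ some $z'$ gives a useful difference. After rescaling the norm on the $c$-subspace, we may assume that all useful differences lie in $\mathcal C$. Let $c_0>0$ be the smallest norm of a useful difference, and $C_0$ the largest norm of any difference.

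Let $U'\subset U$ be a closed ball of $\Phi$, with centre $\phi^*$ and radius $R$, on which $\|\mathrm dT-\Gamma\|\le\iota/2$. Put
$$\eta=\min\{c_0,\ R/(2\|\Gamma\|+4\iota)\},$$
and choose an integer $\ell\geq1$ with $\lambda^{\ell/2}\ge\lambda C_0/(\iota c_0)$. Finally, choose $\varepsilon$ so that $|v|\le2\varepsilon$ implies $\|v\|<(\lambda-1)\eta$, and fix $E=E(U,\varepsilon,n_0)$ containing $\mathbf z$.

*Point 2. Choice of the times.* Let $n_i\to\infty$ with $\phi^{n_i}\to\phi^*$. Let $k=k_i$ maximize $\gamma_k\lambda^{-k/2}$ over $k\ge n_i$. Since $\{\gamma_n\}$ is a schedule, the maximum exists and $\gamma_k>0$. By construction,
$$\gamma_n\le\gamma_k\lambda^{(n-k)/2}\qquad\text{for all }n\ge n_i. \tag{4.7}$$
Let $\tau$ be the least integer with $\gamma_k\lambda^\tau\ge1$. By (4.7),
$$\sum_{n=n_i}^{k+\tau}\gamma_n^\kappa\le C(\gamma_k\lambda^{\tau/2})^\kappa\le C\gamma_k^{\kappa/2}\to0.$$
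By (4.4), the total variation of $p^n$ on $[n_i,k+\tau+1]$ tends to zero. The same then holds for each $a_j^n$ with $p_j^*>0$, and the other $a_j^n$ converge by assumption. Therefore
$$\max_{n_i\le n\le k+\tau+1}\|\phi^n-\phi^*\|\to0\qquad(i\to\infty). \tag{4.8}$$

*Point 3. A forbidden continuation.* Take $i$ large, and choose $z'$ so that $M(z')-M(z^k)$ is useful. Let $\tilde{\mathbf z}$ be any label sequence such that
$$\tilde z^k=z',\qquad\tilde z^n=z^n\quad\text{for }n<k\text{ and for }k<n\le k+\ell. \tag{4.9}$$
We claim that $\tilde{\mathbf z}\notin E$.

Let $\tilde\phi^n$ be its path and $\Delta_n=\tilde\phi^n-\phi^n$. Then $\Delta_{k+1}\in\mathcal C$ and $c_0\gamma_k\le\|\Delta_{k+1}\|<\eta$. For large $n$, if both $\phi^n$ and $\tilde\phi^n$ lie in $U'$, then (3.1) gives
$$\|\Delta_{n+1}-\Gamma\Delta_n\|\le\iota\|\Delta_n\|+C_0\gamma_n\mathbf 1\{\tilde z^n\ne z^n\}. \tag{4.10}$$

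Suppose that $k<n\le k+\tau$, that $\Delta_n\in\mathcal C$, and that $c_0\gamma_k\lambda^{n-k-1}\le\|\Delta_n\|<\eta$. By (4.8), both points lie in $U'$. The last term of (4.10) vanishes if $n\le k+\ell$. Otherwise it is at most $\iota\|\Delta_n\|$, by (4.7) and the choice of $\ell$. Hence (4.6) applies, and
$$\Delta_{n+1}\in\mathcal C,\qquad c_0\gamma_k\lambda^{n-k}\le\|\Delta_{n+1}\|\le(\|\Gamma\|+2\iota)\eta\le R/2.$$

Since $c_0\gamma_k\lambda^\tau\ge\eta$, induction yields an index $n\le k+\tau+1$ with $\Delta_n\in\mathcal C$ and $\eta\le\|\Delta_n\|\le R/2$. At this index both points lie in $U'$, and
$$\|(T\tilde\phi^n-\tilde\phi^n)-(T\phi^n-\phi^n)\|\ge\|\Gamma\Delta_n^u\|-\|\Delta_n^u\|-\iota\|\Delta_n\|\ge(\lambda-1)\eta.$$
By the choice of $\varepsilon$, the two sequences cannot both belong to $E$. This proves the claim.

As $i\to\infty$, the points $\tilde\phi^k,\dots,\tilde\phi^{k+\ell}$ tend to the fixed point $\phi^*$. So, given $z^0,\dots,z^{k-1}$, the continuation (4.9) has probability at least $\delta^{\ell+1}$, where $\delta=\frac12\min_z\mathbf P_{\phi^*}(z)>0$. This contradicts (4.5).

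The last assertion of Theorem 2(ii) follows from the formula $\mathrm dT=I+\mathcal I^{-1}\nabla^2L$ of [9], which holds at every fixed point with positive weights. Theorem 2 is proved.

**Step 3. Convergence to $\mathcal M$.** From now on the sample is regular.

*Point 1. Convergence of $G_{\phi^n}$ and of $a^n$.* By (R1), there are only countably many stationary distributions. By (4.3), the increments of $G_{\phi^n}$ tend to zero in the Wasserstein distance. Hence $G_{\phi^n}$ converges to a stationary $G=\sum_{l\le r}\pi_l\delta_{\alpha_l}$.

It follows that $a_j^{n+1}=S_G(a_j^n)+o(1)$. Apply Lemma 1 with $W=\log D_G$ and $v(a)=\mathrm{KL}(S_G(a),a)$, using Proposition 1(i). We find that the increments of $a_j^n$ tend to zero, and that its limit points are critical points of $D_G$. If $r<K$, these critical points are countable by (R3). If $r=K$, the limit points are atoms of $G$. In both cases $a_j^n$ converges to some $a_j^*$.

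Thus $\operatorname{dist}(\phi^n,\mathcal M)\to0$, and all limit points are anchored. The pair $(G,a^*)$ ranges over a countable set determined by the sample. We may therefore fix this pair and work on the event where it is the limit.

*Point 2. The operator $T$ near $\mathcal M$.* Let $J_l=\{j:a_j^*=\alpha_l\}$ for $1\le l\le r$, and let $J_0$ contain the remaining indices. Each $J_l$ with $l\ge1$ is nonempty; pick $j(l)\in J_l$. For $j\in J_l$, $l\geq1$, put
$$\bar p_l=\sum_{k\in J_l}p_k,\qquad w_j=p_j/\bar p_l,\qquad\bar a_l=\sum_{k\in J_l}w_ka_k,\qquad u_j=a_j-a_{j(l)}.$$
The vector $w$ lies in a product $\mathcal W$ of $r$ simplices. Let $\xi$ consist of four groups of coordinates:

1. the $u_j$ with $j\ne j(l)$;
2. the $p_j$ with $j\in J_0$;
3. the $\bar p_l-\pi_l$ for $l<r$, and the $\bar a_l-\alpha_l$ for $l\le r$;
4. the $a_j-a_j^*$ with $j\in J_0$.

Then $(w,\xi)$ is an analytic coordinate system near $\mathcal M$, and $\mathcal M=\mathcal W\times\{0\}$. Uniformly in $w$, Taylor's formula gives
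$$f_\phi(x_i)=\sum_l\bar p_lh(x_i,\bar a_l)+\sum_{j\in J_0}p_jh(x_i,a_j^*)+O(|\xi|^2).$$
Since $\nabla D_G(\alpha_l)=0$, we also have $D_\phi(a_j)=D_\phi(\bar a_l)+O(|\xi|^2)$ for $j\in J_l$.

Mark the coordinates of $T\phi$ with a superscript $+$. Up to terms $O(|\xi|^2)$, (2.3) becomes
$$w^+=w,\qquad u_j^+=\mathrm dS_G(\alpha_l)u_j,\qquad\bar p_l^+=\bar p_lD_\phi(\bar a_l),\qquad\bar a_l^+=S_\phi(\bar a_l),$$
together with $p_j^+=D_G(a_j^*)p_j$ and $a_j^+=S_\phi(a_j)$ for $j\in J_0$. Therefore
$$w^+=w+O(|\xi|^2),\qquad\xi^+=\Lambda\xi+O(|\xi|^2), \tag{4.11}$$
where $\Lambda$ does not depend on $w$. It is block triangular for the four groups above, and its diagonal blocks are

- $\mathrm dS_G(\alpha_l)$, repeated $|J_l|-1$ times;
- $D_G(a_j^*)$, for $j\in J_0$;
- $\mathrm dT_r(G)$;
- $\mathrm dS_G(a_j^*)$, for $j\in J_0$.

*Point 3. Contraction.* By Theorem 2(ii), each of these blocks has spectral radius at most 1. Blocks other than $\mathrm dT_r(G)$ occur only if $r<K$. So Proposition 1(iii) and (R1)–(R3) show that each block has spectral radius less than 1. For a suitable norm and some $\rho\in(0,1)$, we thus have $\|\xi^+\|\le\rho\|\xi\|$ near $\mathcal M$.

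The EM sequence started at any $\phi\in\Phi$ close to $\mathcal M$ therefore approaches $\mathcal M$. Since EM increases $L$, the value $L(\phi)$ is at most the constant value of $L$ on $\mathcal M$. So every point of $\mathcal M$ is a local maximizer.

For SAEM we obtain, for large $n$,
$$\|\xi^{n+1}\|\le\rho\|\xi^n\|+C\gamma_n. \tag{4.12}$$
This gives (4.1), whose right-hand side is $O(\gamma_n)$ when $\gamma_{n+1}/\gamma_n\to1$.

By Lemma 2, the $a$-part of $M$ is not constant on $Z$. Hence at each time some value of $z^n$ gives $|a^{n+1}-a^*|\ge c\gamma_n$, with $c>0$ fixed. Near $\mathcal M$ its conditional probability is bounded below. By the conditional Borel–Cantelli lemma ([13], Corollary 2.3), this inequality holds infinitely often. Theorem 1(i) is proved.

If no components merge, then $\mathcal M$ is a single point and $\phi^n$ converges.

**Step 4. The weights of merged components.** It remains to decide whether $w^n$ converges.

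*Point 1. The recursion.* Put $N_{J_l}=\sum_{j\in J_l}N_j$. For $j\in J_l$, $l\geq1$, (3.1) gives exactly
$$w_j^{n+1}=w_j^++\gamma_n\,\frac{N_j(z^n)-w_j^+N_{J_l}(z^n)}{N\,\bar p_l^{\,n+1}},$$
where $w^+$ is computed at $\phi^n$. By (4.11) and (4.12),
$$w^{n+1}=w^n+\gamma_nH(w^n,z^n)+r_n,\qquad H_j(w,z)=\frac{N_j(z)-w_jN_{J_l}(z)}{N\pi_l}, \tag{4.13}$$
with $|r_n|\le C(\|\xi^n\|^2+\gamma_n^2)$. By convexity, (4.12) implies $\|\xi^{n+1}\|^2\le\rho\|\xi^n\|^2+C\gamma_n^2$. Summing this inequality, we get
$$\sum_{k=n}^{n'}|r_k|=o(1)\Big(1+\sum_{k=n}^{n'}\gamma_k\Big)\qquad\text{as }n\to\infty,\text{ uniformly in }n'\ge n. \tag{4.14}$$

*Point 2. The mean field.* Identify $w$ with the point $(w,0)$ of $\mathcal M$, and put
$$\bar H(w)=\sum_z\mathbf P_w(z)H(w,z),\qquad\bar N_j=\sum_z\omega(z)N_j(z)>0.$$
Let $\mathcal W^\circ$ be the part of $\mathcal W$ where all $w_j>0$. On $\mathcal W^\circ$, define
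$$V(w)=\sum_{j\notin J_0}\bar N_j\log w_j-\log(1-Q(w)).$$

**Lemma 3.** *The flow $\Psi_t$ of $\bar H$ maps $\mathcal W$ into $\mathcal W^\circ$ for $t>0$. On $\mathcal W^\circ$, the function $V$ increases strictly along every nonconstant orbit. Each compact subset of $\mathcal W^\circ$ contains only finitely many zeros of $\bar H$.*

*Proof of Lemma 3.* The first assertion follows from $\sum_{j\in J_l}\bar H_j=0$ and $N\pi_l\bar H_j\ge m-Nw_j$.

On $\mathcal M$ we have $t_{ij}=0$ for $j\in J_0$. For $j\in J_l$, $l\geq1$, we have $t_{ij}=\tau_{ij}w_j$, where $\tau_{ij}=\pi_lh(x_i,\alpha_l)/f_G(x_i)>0$. Regard $Q(w)=\sum_{z\in Z}\prod_it_{iz_i}$ as a polynomial in $w$. By (3.2),
$$\sum_z\mathbf P_w(z)N_j(z)=w_j\partial_jQ+(1-Q)\bar N_j=(1-Q)\,w_j\partial_jV.$$
Consequently,
$$\bar H_j=\frac{1-Q}{N\pi_l}\,w_j\Big(\partial_jV-\sum_{k\in J_l}w_k\partial_kV\Big). \tag{4.15}$$
The derivative of $V$ along $\bar H$ is thus a positive combination of the variances of $(\partial_jV)_{j\in J_l}$ under the weights $(w_j)_{j\in J_l}$. It is positive except at the zeros of $\bar H$, which are the critical points of $V$ on $\mathcal W^\circ$.

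If $J_0\ne\emptyset$, then $Q\equiv0$, and the only critical point is $w_j=\bar N_j/\sum_{k\in J_l}\bar N_k$. Suppose now that $J_0=\emptyset$.

We first show that $Q$ is log-concave on the positive orthant. It is the sum of those monomials of
$$\Pi(w)=\prod_i\sum_j\tau_{ij}w_j$$
in which every exponent is at least $m$. With $\Pi_m=\partial_1^m\cdots\partial_K^m\Pi$, a check on monomials gives
$$Q(w)=\int_{0\le y\le w}\Pi_m(y)\prod_j\frac{(w_j-y_j)^{m-1}}{(m-1)!}\,dy. \tag{4.16}$$
The polynomial $\Pi$ is hyperbolic, and its hyperbolicity cone is the set where all its linear factors are positive. This cone contains the coordinate vectors. We use two results of Gårding [12]:

- differentiating a hyperbolic polynomial in a direction of its cone gives a hyperbolic polynomial whose cone contains the original one;
- a hyperbolic polynomial of degree $e$, positive on its cone, has a concave $e$-th root there.

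Hence $\Pi_m$, which has degree $N-Km\ge1$, is log-concave on the positive orthant. The integrand of (4.16), extended by zero, is then log-concave in $(w,y)$. Marginals of log-concave functions are log-concave by Prékopa's theorem [19], so $Q$ is log-concave.

For $t>0$, put $F_t=\log Q+t\sum_j\bar N_j\log w_j$. On $\mathcal W^\circ$ this function has a negative definite Hessian, and it tends to $-\infty$ at the boundary. It therefore has a unique critical point $w(t)$, which is analytic in $t$ by the implicit function theorem.

A critical point $w$ of $V$ is a critical point of $F_t$ for $t=(1-Q(w))/Q(w)$. So $w=w(t)$, where $t$ solves
$$(1+t)\,Q(w(t))=1.$$
This analytic equation fails for small $t$, because $\max_{\mathcal W}Q<1$. Its solutions are therefore isolated in $(0,\infty)$. On a compact subset of $\mathcal W^\circ$, the ratio $(1-Q)/Q$ stays in a compact subset of $(0,\infty)$. This proves the lemma. ∎

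If $\omega$ is invariant under permutations of the labels, the $\bar N_j$ are equal. By uniqueness, $w(t)$ is then uniform on each $J_l$, and so is the critical point in the case $J_0\neq\emptyset$. Together with Point 3, this gives Remark (iii).

*Point 3. Convergence when $\gamma_n\log n\to0$.* If $\sum\gamma_n<\infty$, then $w^n$ converges by (4.13) and (4.14). Otherwise we use the ODE method, in which the condition $\gamma_n\log n\to0$ is classical [3].

Cut the integers into consecutive blocks $[n_i,n_{i+1})$, each ending as soon as its sum of $\gamma_n$ reaches 1. These sums tend to 1. The variables
$$\zeta_n=H(w^n,z^n)-\sum_z\mathbf P_{\phi^n}(z)H(w^n,z)$$
are bounded martingale differences. They are defined on the whole probability space, since $(G,a^*)$ is fixed and all weights are positive. On block $i$,
$$\sum\gamma_n^2\le2\max_{n\ge i}\gamma_n=o(1/\log i).$$
By the maximal Azuma–Hoeffding inequality, the probability that some partial sum of $\gamma_n\zeta_n$ within block $i$ exceeds a fixed $\varepsilon$ in norm is $O(i^{-2})$. So these partial sums tend to zero a.s.

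Moreover, $\mathbf P_{\phi^n}-\mathbf P_{w^n}\to0$, and $\bar H$ is Lipschitz. By (4.13), (4.14) and Gronwall's inequality, uniformly for $n_i\le n\le n_{i+1}$,
$$w^n=\Psi_t(w^{n_i})+o(1),\qquad t=\sum_{n_i\le k<n}\gamma_k. \tag{4.17}$$
In particular, $y_i=w^{n_i}$ satisfies $y_{i+1}=\Psi_1(y_i)+o(1)$. By Lemma 3, it eventually stays in a compact subset of $\mathcal W^\circ$.

Apply Lemma 1 with $W=V$ and $v=V\circ\Psi_1-V$. The limit points of $\{y_i\}$ are then among finitely many zeros of $\bar H$, and so its increments tend to zero. Thus $y_i$ converges to a zero of $\bar H$. By (4.17), $w^n$ has the same limit. Theorem 1(ii) is proved.

*Point 4. Divergence for slower schedules.* Under the hypotheses of (iii), there exist $c>0$ and integers $n_i$, with $n_{i+1}\ge2n_i$, such that $\gamma_n\ge c/\log n_i$ for all $n\le n_i$. Let $\delta\in(0,1)$ be a lower bound for all the $\mathbf P_\phi(z)$ on a compact neighbourhood $\mathcal K$ of $\mathcal M$ in $\Phi$. Place in $(n_i/2,n_i]$ as many disjoint blocks as possible of length
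$$\ell_i=\lfloor\log n_i/(2\log(1/\delta))\rfloor.$$

Fix $z\in Z$. Call a block *successful* if $z^n=z$ at each of its times $n$ for which $\phi^n\in\mathcal K$. Given the past, a block is successful with probability at least $\delta^{\ell_i}\ge n_i^{-1/2}$. There are about $n_i/(2\ell_i)$ blocks in $(n_i/2,n_i]$. So infinitely many blocks are successful a.s., by the conditional Borel–Cantelli lemma.

Since $\phi^n$ eventually stays in $\mathcal K$, there are arbitrarily late blocks on which $z^n\equiv z$ and $\sum\gamma_n\ge c'>0$. Suppose that $w^n\to w^*$. Summing (4.13) over these blocks and using (4.14), we get $H(w^*,z)=0$.

This holds for every $z\in Z$. If $j\ne k$ belong to the same $J_l$, $l\ge1$, it follows that $N_j(z)/N_k(z)$ does not depend on $z$. But this ratio takes both values $m/m'$ and $m'/m$ of the proof of Lemma 2. Hence $w^n$ does not converge, and the proof of Theorem 1 is complete. ∎

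## 5. Comparison of cooling schedules for Gaussian mixtures

We first show that merging occurs on an open set of samples, so that the threshold in Theorem 1 cannot be improved.

Take univariate normal components with variance 1. Here $\mathcal A=\mathbf R$, and $\Omega_0$ is certain. Let the observations lie in an interval of length less than 2, and not all be equal. For fixed $N$, such samples have positive probability under every Gaussian mixture.

For every $G$, the second derivative $(\log D_G)''$ equals a weighted variance of the observations minus 1, so it is negative. Hence $D_G$ has at most one critical point, and the only stationary distribution is the point mass at the sample mean $\bar x$. Properties (R1)–(R3) follow at once. By Theorem 1, all the means $a_j^n$ tend to $\bar x$ a.s. Table 1 gives the behaviour of the weights when $\omega$ is uniform.

| Nonincreasing schedule | Examples | Weights $p^n$, a.s. |
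|---|---|---|
| $\sum\gamma_n<\infty$ | $2^{-n}$; $n^{-\mu}$ with $\mu>1$ | converge |
| $\sum\gamma_n=\infty$ and $\gamma_n\log n\to0$ | $n^{-\mu}$ with $0<\mu\le1$; $(\log n)^{-\nu}$ with $\nu>1$ | converge to $(1/K,\dots,1/K)$ |
| $\gamma_n\log n\not\to0$ | $(\log n)^{-\nu}$ with $0<\nu\le1$ | do not converge |

*Table 1. Behaviour of the weights for a sample of range less than 2.*

Thus, once (H1)–(H5) are dropped, the conclusion of [7] holds on regular samples for all its polynomial schedules and for its logarithmic schedules with $\nu>1$. It fails in general for $\nu\le1$.

The situation is different when the covariance matrices are unknown. The statistic $b$ then contains both a coordinate of $x$ and its square. Let $N\ge2K(s+1)-2$. Case 2 of the Appendix shows that, for almost every sample, $\nabla^2D_G$ has a positive eigenvalue at each atom of each stationary $G$ with $r<K$. By Step 3, components then a.s. do not merge. For this model and almost every sample, SAEM therefore converges a.s. on $\Omega_0$ to a local maximizer **for every schedule**.

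## 6. Conclusion

We have described the limit behaviour of the SAEM algorithm of Celeux and Diebolt without assuming that the fixed points of EM are isolated or that the weights stay away from zero. On regular samples, every schedule leads to a mixing distribution that locally maximizes the likelihood, provided that no component degenerates. Under (A), almost every sample with at least twice as many observations as parameters is regular.

Among nonincreasing schedules, those that make the full parameter converge on all regular samples are exactly those with $\gamma_n\log n\to0$. Slow cooling is not needed to avoid strict saddle points, and very slow cooling prevents the weights of merged components from settling.

## APPENDIX

We prove Proposition 2. The following lemma combines Sard's theorem with a dimension count of the kind used by Sontag [22].

**Lemma A.1.** *Let $X\subset\mathbf R^d$ be open and connected, $Y$ an analytic manifold, and $F:Y\times X\to\mathbf R^q$ an analytic map. Suppose that $v^TF(y,\cdot)$ is nonconstant for every $y\in Y$ and every $v\ne0$. If $N\ge\dim Y+q$, then for almost every sample, $0$ is a regular value of $y\mapsto\sum_iF(y,x_i)$. In particular, this map has no zero if $q>\dim Y$.*

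*Proof of Lemma A.1.* Suppose that the derivative of $\sum_iF(y,x_i)$ with respect to the sample is not onto. Then, for some unit vector $v$, the function $u=v^TF(y,\cdot)$ has a critical point at every $x_i$. Since $u$ is analytic and nonconstant, there are nonzero multi-indices $\sigma_i$ such that
$$\partial^{\sigma_i}u(x_i)=0,\qquad\nabla\partial^{\sigma_i}u(x_i)\ne0\qquad(i=1,\dots,N).$$
For fixed $\sigma_1,\dots,\sigma_N$, these conditions define a submanifold of codimension $N$ in the space of the $(y,v,x_1,\dots,x_N)$. Its dimension is $\dim Y+q-1+Nd-N<Nd$, so its projection on $X^N$ is a null set. There are countably many choices of the $\sigma_i$. Hence, for almost every sample, the derivative with respect to the sample is onto for all $y$.

The zeros $(y,x_1,\dots,x_N)$ at which this derivative is onto form a manifold. By Sard's theorem, almost every sample is a regular value of the projection of this manifold on $X^N$. For a sample with both properties, the derivative with respect to $y$ is onto at every zero. ∎

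*Proof of Proposition 2.* By minimality, the determinant with rows $(1,b(x_i)^T)$, $i\le s+1$, is a nonzero analytic function of the sample. So $B$ has nonempty interior for almost every sample.

Fix $r\le K$. Let $Y_r$ be the manifold of $r$-component parameters with distinct atoms and positive masses. Its dimension is $k=r(s+1)-1$. Let $U(G,x)$ be the gradient of $\log f_G(x)$ on $Y_r$. Then $G$ is stationary if and only if $\sum_iU(G,x_i)=0$.

To check the hypothesis of Lemma A.1, suppose that
$$v^TU(G,x)+P(b(x))\,h(x,a)/f_G(x)\equiv c, \tag{A.1}$$
where $P$ is a polynomial and $v=(\dot\pi_l,\dot\theta_l)_l$ satisfies $\sum\dot\pi_l=0$. Multiplying by $f_G$ gives
$$\sum_l\big\{\dot\pi_l-c\pi_l+\pi_l\dot\theta_l^T(b-\alpha_l)\big\}h(\cdot,\alpha_l)+P(b)h(\cdot,a)\equiv0.$$
Let $\mathcal L$ be the space of functions on $X$ that are affine in $b(x)$. Condition (A) and minimality have three consequences:

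- if $a$ is not an atom, then $P(b)\equiv0$;
- if $a$ is an atom, then $P(b)\in\mathcal L$;
- if $P(b)\equiv0$, then $\dot\theta_l=0$ and $\dot\pi_l=c\pi_l$ for all $l$, so that $c=0$ and $v=0$.

These give the required nonconstancy in each application below. In each of them, $\dim Y+q\le2K(s+1)-2$.

*Property (R1).* Apply Lemma A.1 with $Y=Y_r$ and $F=U$.

*Property (R3).* Let $r<K$, and let $Y$ consist of the pairs $(G,a)$ in which $a$ is not an atom of $G$. Take
$$F=\big(U,\ (b-a)h(\cdot,a)/f_G\big).$$
The zeros of $\sum_iF$ are the pairs where $G$ is stationary and $\nabla D_G(a)=0$. The Jacobian is square and block triangular, so its last block is nonsingular. This says that $\nabla^2D_G(a)$ is nonsingular.

Now add to $F$ the coordinate $h(\cdot,a)/f_G-1$. Then $q=\dim Y+1$, and there are no zeros. Hence $D_G(a)\ne1$ at all these pairs.

*Property (R2).* Let $r<K$ and let $\alpha=\alpha_l$ be an atom. For $\beta,\beta'\in\mathbf R^s$, put
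$$P_{\beta,\beta'}(b)=\beta^T\{(b-\alpha)(b-\alpha)^T-\Sigma(\alpha)\}\beta'.$$
The Hessian $\mathsf H$ of $D_G$ at $\alpha$, in the natural parameter, satisfies
$$\beta^T\mathsf H\beta'=\frac1N\sum_iP_{\beta,\beta'}(b_i)\,\frac{h(x_i,\alpha)}{f_G(x_i)}.$$
Note that $P_{\beta,\beta'}(b)\in\mathcal L$ if and only if $(\beta^Tb)(\beta'^Tb)\in\mathcal L$.

*Case 1: $(\beta^Tb)^2\notin\mathcal L$ for all $\beta\ne0$.* Let $Y$ consist of the pairs $(G,\beta)$ with $|\beta|=1$, and take
$$F=\big(U,\ P_{\beta,\beta}(b)h(\cdot,\alpha)/f_G\big).$$
If $G$ is stationary and $\mathsf H\beta=0$, then $(G,\beta)$ is a zero at which the derivative in $\beta$ vanishes. The Jacobian then has rank at most $k<q$, which Lemma A.1 excludes. So $\mathsf H$ is nonsingular, and (R2) holds.

*Case 2: $(\beta^Tb)^2\in\mathcal L$ for some $\beta\ne0$.* There is a $\beta'$ with $(\beta^Tb)(\beta'^Tb)\notin\mathcal L$. Otherwise multiplication by $\beta^Tb$ would preserve the finite-dimensional space $\mathcal L$. The function $\beta^Tb$ would then satisfy a polynomial equation, and so be constant on the connected set $X$, contrary to minimality.

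Fix such $\beta$ and $\beta'$. Apply Lemma A.1 with $Y=Y_r$ and
$$F=\big(U,\ P_{\beta,\beta'}(b)h(\cdot,\alpha)/f_G\big).$$
Since $q=k+1$, we obtain $\beta^T\mathsf H\beta'\ne0$ at every stationary $G$.

On the other hand, $P_{\beta,\beta}(b)$ belongs to $\mathcal L$ and has mean zero under $h(\cdot,\alpha)$. It therefore equals $v^T(b-\alpha)$ for some $v$, and $\beta^T\mathsf H\beta=v^T\nabla_\theta D_G(\alpha)=0$. A symmetric matrix with $\beta^T\mathsf H\beta=0$ and $\mathsf H\beta\ne0$ is indefinite. So $\mathsf H$ has a positive eigenvalue, and (R2) holds.

There are finitely many choices of $r$ and $l$, so the union of the exceptional sets is null. This proves Proposition 2. ∎
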